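\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\title{A short proof that Ising models can be learned\\ from the Glauber dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of recovering the graph of an Ising model from one trajectory of its Glauber dynamics. For $p$ nodes, degree at most $d$, and couplings of magnitude between $\alpha$ and $\beta$, the main theorem of Bresler, Gamarnik, and Shah asserts that observation time $10^6e^{20d\beta}\alpha^{-2}\log p$ and runtime $O(p^2\log p)$ suffice, from any initial state.

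We give a short proof of this guarantee, with $12$ in place of $20$. It consists of three elementary lemmas and the Azuma--Hoeffding inequality. The idea is that, on the occasions when a multiplicative-weights rule fails to predict a spin from the others, that spin is nearly uncorrelated with each of them, so its couplings can be found by averaging. The estimator differs from the original one. This is necessary, because the original one does not attain the stated observation time.
\end{abstract}

\section{Introduction}

When a system of interacting variables is watched over time, the record is a single dependent trajectory, which may never come close to equilibrium. Bresler, Gamarnik, and Shah~\cite{BGS} proposed the Glauber dynamics as a model for such data, and argued that a short stretch of it reveals the graph of an Ising model, however slowly the chain mixes. The purpose of this paper is to prove their guarantee by a short argument.

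\subsection{Complexity of learning from the dynamics}

Earlier proofs follow one of two routes. The first, introduced in~\cite{BGS}, cuts time into short windows and looks for a prescribed pattern of updates to two nodes $i$ and $j$. One must compute the signal in a window where no other neighbor updates, bound the contamination from the remaining windows, balance the two through the window length, and prove concentration for a sum of rare events. The conditioning is delicate. Gaitonde, Moitra, and Mossel~\cite{GMM} noted that the pattern $i,j,i$ of~\cite{BGS} hides a correlation, since conditioning on a flip of $j$ biases the preceding update of $i$. They avoid it with a longer pattern, in an argument that also covers higher-order interactions. A later paper~\cite{GMM2} needs to observe only the flips. Both give observation time $\mathrm{poly}(d,e^{d\beta},1/\alpha)\log p$.

The second route is node-wise logistic regression. Gaitonde and Mossel~\cite{GM} analyze it by proving uniform convergence of the loss along the trajectory, together with a strong convexity estimate. Their bound is $e^{O(d\beta)}\alpha^{-4}\log p$ updates per node, up to factors polylogarithmic in this quantity.

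Theorem~1 of~\cite{BGS} states more than either route gives: the dependence on $\alpha$ is $\alpha^{-2}$, and there is no polynomial factor in $d$. (Statements and constants from~\cite{BGS} refer to the arXiv text.) As we show in Section~\ref{s:lower}, that statement is false for the particular test named in it, so either the observation time or the test has to change. We know of no earlier complete proof that the stated observation time suffices.

\subsection{Main results}

We keep the observation time and change the test. Theorem~\ref{t:main} has the hypotheses, success probability, and runtime of Theorem~1 of~\cite{BGS}, and requires only $T\geq 10^6e^{12d\beta}\alpha^{-2}\log p$.

The proof has no windows, update patterns, or conditioning on rare events, and needs no uniform convergence. The effect of the other neighbors, which is the main difficulty for a window test, is removed by a deterministic inequality (Lemma~\ref{l:weights}). The only fact we need about the joint evolution of the spins is that a freshly drawn spin is hard to guess (Lemma~\ref{l:fresh}). Nothing is quoted beyond the classical bounds of Chernoff, Hoeffding, and Azuma.

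\subsection{Other related work}

The ingredients are known, and our contribution is the way they are combined. Lemma~\ref{l:weights} is the usual regret bound for multiplicative weights~\cite{FS}, and we apply it to two learners. One is a variant of the Sparsitron, which Klivans and Meka~\cite{KM} used to learn Ising models from independent samples. The other is a form of Littlestone's Winnow~\cite{Lit}. Using such a learner to find examples on which the label is uncorrelated with every feature is the idea behind hard-core sets~\cite{Imp}.

Isolating one regression coefficient by decorrelating or balancing weights comes from the literature on debiasing~\cite{ZZ,AIW}, and online constructions for adaptively collected data appear in~\cite{DMST,DJM}. The correction in Lemma~\ref{l:newton} is the classical Newton step for logistic regression, used for debiasing in~\cite{MCL}. Unpredictability of a single spin is central to~\cite{KM,GM,GMM}, and we derive our version from the standard coupling of two copies of the dynamics.

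Learning from many one-step trajectories is studied in~\cite{DLVM}. For Gaussian models, a window test is analyzed in~\cite{SWMM}, and an inverse-square dependence on the edge strength is obtained in~\cite{TD} by a search over candidate neighborhoods.

\subsection{Outline}

Section~\ref{s:setup} fixes the notation. Section~\ref{s:alg} contains the algorithm and the entire proof. Section~\ref{s:lower} shows why the original test had to be replaced.

\section{Problem statement}\label{s:setup}

\subsection{Ising model}

Let $G=(V,E)$ be a graph on $p\geq2$ nodes with all degrees at most $d$, where $d\geq 1$. The Ising model gives $x\in\{-1,+1\}^p$ probability proportional to $\exp(\sum_{\{i,j\}\in E}\theta_{ij}x_ix_j)$. We assume $0<\alpha\leq|\theta_{ij}|\leq\beta$ on edges, and put $\theta_{ij}=0$ for all other pairs, including $i=j$. Write
$$
\lambda=d\beta,\qquad h_i=h_i(x)=\sum_k\theta_{ik}x_k\,.
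$$
Thus $\alpha\leq\lambda$, and the \emph{field} $h_i$ at node $i$ satisfies $|h_i|\leq\sum_k|\theta_{ik}|\leq\lambda$.

\subsection{The Glauber dynamics}

The nodes carry independent Poisson clocks of rate one. When the clock of $i$ rings and the configuration is $x$, the spin $x_i$ is replaced by a new spin $y$ with
\begin{equation}\label{e:update}
\P(y=\pm1)=\tfrac12\big(1\pm\tanh h_i(x)\big)\geq\tfrac12e^{-2\lambda}\,.
\end{equation}
We call this an \emph{update} of $i$, whether or not the spin changes. The initial configuration is arbitrary.

\subsection{Graphical model learning}

As in~\cite{BGS}, the learner knows $\alpha,\beta,d$ and sees the trajectory on $[0,T]$, including the time and node of every update. It must output $E$. Runtime is the number of arithmetic operations and evaluations of $\exp$.

\section{Structure learning algorithm}\label{s:alg}

\subsection{Idealized test}

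Suppose that we could read the field $h_i$, and that we had $B$ configurations over which $\sum x_jx_k=0$ for every $k\neq j$. Summing over them would give
\begin{equation}\label{e:ideal}
\sum x_jh_i(x)=\theta_{ij}B\,,
\end{equation}
which determines $\theta_{ij}$. In place of $h_i$ we see only a spin with mean $\tanh h_i$. Given a guess $g$ for the field, one Newton step turns this spin into a nearly unbiased reading $g+u$.

\begin{lemma}\label{l:newton}
Let $g,h\in\R$, let $y\in\{-1,+1\}$ have mean $\tanh h$, and put $u=(y-\tanh g)\cosh^2g$. Then $|u|\leq e^{2|g|}$ and
$$
|g+\E u-h|\leq 2(h-g)\,\E u\,.
$$
\end{lemma}

\begin{proof}
First, $|u|\leq e^{|g|}\cosh g\leq e^{2|g|}$. Let $\delta=h-g$, which we may assume is nonzero. Then $\E u=\sinh\delta\cosh g/\cosh(g+\delta)$, so $1/\E u=\coth\delta+\tanh g$. For $t>0$ we have $1/t\leq\coth t=1+2/(e^{2t}-1)\leq1+1/t$. Hence $|1/\E u-1/\delta|\leq2$. Multiply by $\delta\,\E u>0$.
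\end{proof}

\subsection{Estimating edges}

We still need good guesses $g$, and configurations as in~\eqref{e:ideal}. One device supplies both. For a vector of scores $s\in\R^p$ define
$$
F_i(s,x)=\frac{\sum_{k\neq i}x_k\sinh s_k}{\sum_{k\neq i}\cosh s_k}\in[-1,1]\,.
$$

\begin{lemma}\label{l:weights}
Fix $i$ and $\eta>0$, and start from $s=0$. In each of $N$ rounds take arbitrary $x\in\{-1,+1\}^p$ and $r\in[-1,1]$, let $F=F_i(s,x)$, and then add $\eta rx$ to $s$. For every $w\in\R^p$ with $w_i=0$ and $\|w\|_1\leq\lambda$,
$$
\sum_{\text{rounds}}r\,(w\cdot x-\lambda F)\leq\lambda\Big(\frac{\log 2p}{\eta}+\frac{\eta N}2\Big)\,.
$$
\end{lemma}

\begin{proof}
A round multiplies $W=\sum_{k\neq i}\cosh s_k$ by $\cosh\eta r+F\sinh\eta r$. This is at most $e^{\eta rF+\eta^2/2}$, by Hoeffding's lemma for a $\pm1$ variable with mean $F$. So at the end, for each $k\neq i$,
$$
|s_k|\leq\log 2W\leq\log 2p+\eta\sum rF+\eta^2N/2\,.
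$$
Now use $\eta\sum r\,w\cdot x=w\cdot s\leq\lambda\max_{k\neq i}|s_k|$.
\end{proof}

\subsection{Structure learning algorithm}

Every node keeps two score vectors. The vector $a_i$ is used to guess the field at $i$. The vector $b_j$ is used to predict the current spin $x_j$ from the other spins, by the sign of $F_j(b_j,x)$. We imitate~\eqref{e:ideal} on the configurations where this prediction is a mistake, counting ties as mistakes.

\begin{algorithm}[ht]
\caption{\textsc{MistakeLearn}$(T,\eta)$}
\begin{enumerate}\setlength{\itemsep}{1pt}
\item Set all $a_i,b_i\in\R^p$ and all $A_{ij},B_i\in\R$ to zero.
\item For each update in $[0,T]$ in turn, with node $i$, preceding configuration $x$, and new spin $y$:
\begin{enumerate}\setlength{\itemsep}{1pt}
\item Let $g=\lambda F_i(a_i,x)$ and $u=(y-\tanh g)\cosh^2g$.
\item Let $z_j=x_j\,\ind\{x_jF_j(b_j,x)\leq0\}$ for every node $j$.
\item Add $z_j(g+u)$ to $A_{ij}$ for every $j\neq i$, and add $|z_i|$ to $B_i$.
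\item Add $\eta e^{-2\lambda}ux$ to $a_i$, and add $\eta z_ix$ to $b_i$.
\end{enumerate}
\item Output the pairs $i<j$ with $|A_{ij}|\geq\alpha B_j/2$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{t:main}
Take any Ising model with degrees at most $d$ and $\alpha\leq|\theta_{ij}|\leq\beta$ on edges, and any initial configuration. Let
$$
\eta=\frac{\alpha}{400}\,e^{-6d\beta},\qquad T\geq\frac{10^6e^{12d\beta}}{\alpha^2}\log p\,.
$$
With probability at least $1-\frac1p$, \textsc{MistakeLearn} outputs $E$ after $O(p^2T)$ operations.
\end{theorem}

A longer trajectory can be cut at the smallest admissible $T$. The runtime is therefore $O(p^2\log p)$, with a constant depending on $\alpha,\beta,d$, as in~\cite{BGS}.

We begin with the cost of an update. Store the numerator and denominator of each $F_j(b_j,x)$ at the current configuration. An update of $i$ changes at most one term of the numerator for each $j\neq i$, and the quantities belonging to $i$ can be recomputed directly. Each update thus costs $O(p)$. On the event constructed below there are at most $2pT$ updates.

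Next we show that mistakes are frequent.

\begin{lemma}\label{l:fresh}
Condition on the time of the $n$th update of $j$ and on the history strictly before it. Then $z_j\neq0$ at the next update of $j$ with probability at least $\kappa=\frac12e^{-3\lambda}$.
\end{lemma}

\begin{proof}
The revision of $b_j$ does not use the new spin. So the conditioning fixes the function $f=F_j(b_j,\cdot)$ used at the next update of $j$, and $f$ ignores coordinate $j$. Let $q_\pm$ be the probability of a mistake at that update, given that the spin drawn at the $n$th update is $\pm1$.

Run these two continuations with the same clocks, and with the same uniform random number deciding each update. While they differ only at $j$, their fields at $k\neq j$ differ by $2|\theta_{jk}|$. By~\eqref{e:update}, an update of $k$ then gives them different spins with probability at most $|\theta_{jk}|$. A second disagreement therefore appears at rate at most $\lambda$, and the clock of $j$ rings first with probability at least $1/(1+\lambda)\geq e^{-\lambda}$. In that case the two copies have the same value of $f$ and opposite values of $x_j$, so at least one of them has a mistake. Hence $q_++q_-\geq e^{-\lambda}$. By~\eqref{e:update}, each value of the spin is drawn with probability at least $\frac12e^{-2\lambda}$.
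\end{proof}

Our concentration tool is the maximal form of the Azuma--Hoeffding inequality~\cite{Hoe,Azu}.

\begin{lemma}\label{l:azuma}
Let $\xi_1,\xi_2,\dots$ be adapted to $(\mathcal F_n)$, with $|\xi_n|\leq c$ and $\E(\xi_n\,|\,\mathcal F_{n-1})\leq0$. Then for $t>0$ and $m\geq1$,
$$
\P\Big(\max_{n\leq m}\,(\xi_1+\dots+\xi_n)\geq t\Big)\leq\exp\Big(-\frac{t^2}{2mc^2}\Big)\,.
$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The parameters satisfy $\eta^2T\geq6\log p$, and $\eta\leq\kappa/200$ because $\alpha\leq\lambda$. We apply Lemma~\ref{l:azuma} only with $m=\lfloor4T\rfloor$ and $t=3c\eta T$, so that each application fails with probability at most $p^{-6}$. For this purpose let the dynamics and Step~2 continue past time $T$. The symbols $A_{ij}$ and $B_j$ denote the values at time $T$, and $\sum_{(i)}$ denotes a sum over the updates of $i$ in $[0,T]$.

\emph{Counting mistakes.} The number $N_j$ of updates of $j$ in $[0,T]$ is Poisson with mean $T$. By the Chernoff bound,
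\begin{equation}\label{e:N}
T/2\leq N_j\leq2T
\end{equation}
except with probability $2e^{-T/8}\leq p^{-6}$. Apply Lemma~\ref{l:azuma} with $c=1$ to the values of $\kappa-|z_j|$ at the successive updates of $j$, with $\mathcal F_n$ the conditioning in Lemma~\ref{l:fresh}. The hypothesis holds by that lemma, and because the first update is always a mistake. Together with~\eqref{e:N} this gives
\begin{equation}\label{e:B}
B_j\geq\kappa N_j-3\eta T\geq e^{-3\lambda}T/5\,.
\end{equation}

\emph{Comparing two clocks.} Fix $i\neq j$ and a sign $\varepsilon$. List the updates of $i$ and $j$ together in order of time, and set
$$
\xi=\begin{cases}
\varepsilon z_j(g+u)-2u(h_i-g)&\text{at an update of }i,\\
-\varepsilon z_jh_i&\text{at an update of }j.
\end{cases}
$$
Condition on the time of one of these updates and on the history strictly before it. This fixes $z_j$, $h_i$, and $g=\lambda F_i(a_i,x)$, while the node being updated is equally likely to be $i$ or $j$. By Lemma~\ref{l:newton}, the conditional mean of $\xi$ is
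$$
\tfrac12\big[\varepsilon z_j(g+\E u-h_i)-2(h_i-g)\,\E u\big]\leq0\,,
$$
where $\E u$ is the mean of $u$ when $i$ is updated. Also $|\xi|\leq\lambda+e^{2\lambda}+4\lambda e^{2\lambda}\leq5e^{3\lambda}$. Since $N_i+N_j\leq4T$ by~\eqref{e:N}, Lemma~\ref{l:azuma} for the two signs gives
\begin{equation}\label{e:A}
\Big|A_{ij}-\sum\nolimits_{(j)}z_jh_i\Big|\leq2\sum\nolimits_{(i)}u(h_i-g)+15e^{3\lambda}\eta T\,.
\end{equation}
We have excluded $2p+2p(p-1)=2p^2$ events. So \eqref{e:N}--\eqref{e:A} hold for all $i\neq j$ with probability at least $1-2p^{-4}\geq1-\frac1p$. The rest of the argument is deterministic.

\emph{Bounding the two sums.} For $N\leq2T$, the right side in Lemma~\ref{l:weights} is at most $2\lambda\eta T$. Apply that lemma to $a_i$, with $r=e^{-2\lambda}u$ and $w\cdot x=h_i$:
\begin{equation}\label{e:field}
\sum\nolimits_{(i)}u(h_i-g)\leq2\lambda e^{2\lambda}\eta T\,.
\end{equation}
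Apply it to $b_j$, with $r=z_j$ and $w\cdot x=\pm(h_i-\theta_{ij}x_j)$. The definition of $z_j$ gives $z_jF_j(b_j,x)\leq0$ and $z_jx_j=|z_j|$, so we obtain the approximate form of~\eqref{e:ideal}:
\begin{equation}\label{e:balance}
\Big|\sum\nolimits_{(j)}z_jh_i-\theta_{ij}B_j\Big|\leq2\lambda\eta T\,.
\end{equation}
Combining \eqref{e:A}--\eqref{e:balance} and using $\lambda\leq e^\lambda$, we get $|A_{ij}-\theta_{ij}B_j|\leq21e^{3\lambda}\eta T$. By~\eqref{e:B},
\begin{equation}\label{e:final}
\Big|\frac{A_{ij}}{B_j}-\theta_{ij}\Big|\leq105\,e^{6\lambda}\eta<\frac\alpha2\,.
\end{equation}
Hence Step~3 outputs exactly the edges.
\end{proof}

\section{A lower bound on the observation time of the original test}\label{s:lower}

This section is not used in the proof above. The algorithm \textsc{GlauberLearn} of~\cite{BGS} divides $[0,T]$ into $\lfloor T/L\rfloor$ windows of length $L=\alpha e^{-10d\beta}/(16d)$. A window contributes zero to the statistic of the pair $i<j$ unless $i$, $j$, and $i$ are updated in its first, second, and last third, respectively. The pair is reported when the absolute value of the statistic reaches a positive threshold.

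\begin{proposition}
\textsc{GlauberLearn} reports any given pair with probability at most $TL^2/27$. For $T=10^6e^{20d\beta}\alpha^{-2}\log p$, this is less than $145\,d^{-2}\log p$.
\end{proposition}

\begin{proof}
A window contains the three required updates with probability at most $(L/3)^3$. Take a union bound over the windows, and note that $10^6/(27\cdot16^2)<145$.
\end{proof}

On a star with $d=100$ and $p=101$, the test therefore succeeds with probability below $0.07$ at the stated observation time, for every $\alpha$ and $\beta$. The step responsible in~\cite{BGS} is the estimate $1/q\leq6/L$ for the probability $q$ of the update pattern, which in fact satisfies $q\leq(L/3)^3$.

\section{Discussion}

The degree entered the proof only through $\sum_k|\theta_{ik}|\leq\lambda$, and the lower bound on the couplings was used only in its last sentence. So~\eqref{e:final} also gives parameter estimates on graphs of any degree. If every node satisfies $\sum_k|\theta_{ik}|\leq\lambda$ and $0<\alpha\leq\lambda$, then observation time $10^6e^{12\lambda}\alpha^{-2}\log p$ yields all couplings to within $\alpha/2$, with probability at least $1-\frac1p$.

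The argument does rely on the field being linear in the spins, and on seeing the updates that leave a spin unchanged. Window tests can do without the first assumption~\cite{GMM} or the second~\cite{GMM2}. We do not know whether those results have equally short proofs.

\end{document}
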